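# Which Models Admit Exact Shapley Importance over Machine Learning Pipelines? A Dichotomy for Rank-Based Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values of source data can be computed exactly through data augmentation and one-to-many joins when the model is replaced by a K-nearest neighbor (KNN) proxy. We ask which other proxies would work. We answer this for all *ordinal* utilities: bounded, polynomial-time computable scores that see the training set only through a fixed set of labels and a fixed number of rankings. Assuming FPT ≠ #W[1], an ordinal utility has polynomial-time Shapley values over these pipelines if and only if it is a sum of functions of label tallies between boundedly many cut points. For a deterministic classifier, this means that a constant number of KNN-style tallies certify every prediction. Equivalently, only a constant number of adjacent swaps can change a prediction. Under the same assumption, decision stumps on one feature are intractable. So is every rank-based neighbor rule that adapts to an unknown neighborhood size, in a sense we define. Once a join has two dimension tables, the problem is #P-hard for every non-constant, bounded, polynomial-time computable utility, ordinal or not. All our lower bounds concern exact computation.

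## 1 Introduction

Data debugging uses importance scores to decide which training records a person should inspect first. The Shapley value is a widely used score (Ghorbani & Zou, 2019), but its definition involves retraining on exponentially many subsets. The usual way to obtain exact values is to substitute a simpler *proxy model*, most often KNN (Jia et al., 2019).

Karlaš et al. (2024) pointed out that the records to be repaired lie upstream of a preprocessing pipeline. They gave polynomial-time algorithms for KNN over maps, forks, and joins of a fact table with one dimension table. Their method fixes the tuple on the boundary of the neighborhood and counts the source subsets that produce each label tally.

This leaves open how much of the target model must be given up. One might hope for an exact algorithm for a tree, or at least for a neighbor rule that chooses K from the data. One might also hope that a better proxy would handle star schemas with several dimension tables. Hardness results for individual models cannot settle these questions, because another model might always succeed.

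**Contributions.** We classify a whole family of models at once. An ordinal utility may run any polynomial-time computation on the labels and rankings of the training examples.

- We show that bounded interaction between adjacent swaps forces an ordinal utility to be built from label tallies. For finite-valued utilities, this is equivalent to bounded sensitivity and to bounded tally certificates. (section 3)
- We give one polynomial-time algorithm for all such utilities over forks and chains of one-to-many joins. Unless FPT = #W[1], every other ordinal utility is intractable, even for label-preserving augmentation with at most three outputs per source. Counting boundary tuples and tallies therefore solves every tractable ordinal case. (section 4)
- We prove that joins with two dimension tables are #P-hard for every non-constant, bounded, polynomial-time computable utility. (section 4)
- We show that statistical adaptivity is compatible with exact Shapley values over map pipelines. For rank-based rules it is incompatible with them over forks and joins, unless FPT = #W[1]. (section 5)

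## 2 Problem: Classifying Models over ML Pipelines

**Ordinal Utilities.** Fix a finite set $Y$ of *types* and an integer $p\ge1$. A *ranked dataset* is a finite set of examples, each with a type in $Y$, together with $p$ linear orders called *rankings*. Subsets inherit the rankings. An *ordinal utility* is a polynomial-time computable, isomorphism-invariant function $u$ from ranked datasets to $\mathbb Q\cap[0,1]$. It is *finite-valued* if its range is finite.

In the main example, $p=1$, types are labels, and examples are ranked by distance to a validation point, with ties broken by a fixed rule. The utility scores the prediction at that point. Additive metrics over many validation points reduce to this case by linearity.

Decision trees with thresholds at training values are also ordinal on tie-free data. There is one ranking per feature, and a type records the label and the position relative to the validation point.

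**Shapley Value.** An instance consists of source tuples $A$, a dataset $O$ of outputs, and a nonempty provenance set $P(o)\subseteq A$ for each $o\in O$. Its size is $N=|A|+|O|$. For $S\subseteq A$, put $f(S)=\{o:P(o)\subseteq S\}$. The importance of $a\in A$ is

$$\varphi(a)=\frac1{|A|}\sum_{S\subseteq A\setminus\{a\}}\binom{|A|-1}{|S|}^{-1}\big(u(f(S\cup\{a\}))-u(f(S))\big).\tag{1}$$

**Pipelines.** We consider the following classes. In each, the types and rankings of the outputs are arbitrary.

- In a *fork* pipeline every $P(o)$ is a singleton. In a *map* pipeline these singletons are distinct. An *augmentation* pipeline is a fork in which each source has at most three outputs, all of the same type.
- A *join* pipeline has a fixed schema, which is a rooted tree of tables. Each tuple references one tuple in each child table. Each tuple of the root (fact) table yields one output, whose provenance consists of that tuple and all tuples reachable from it. A schema with at least two tables is a *chain* if it has one leaf, and *branching* otherwise.
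- A pipeline is *hierarchical* if any two of the sets $O_a=\{o:a\in P(o)\}$ are nested or disjoint.

Forks and chains are hierarchical. A fact table with one dimension table is a chain, and a star with two or more dimension tables is branching.

**Problem 1.** For which utilities $u$ can Equation 1 be evaluated in polynomial time over forks, over chains, and over branching schemas?

The assumption FPT ≠ #W[1] says that $k$-cliques in an $n$-vertex graph cannot be counted in time $g(k)n^{O(1)}$ for any computable $g$ (Flum & Grohe, 2004). It follows from the Exponential Time Hypothesis (ETH).

## 3 Utilities Built from Tallies

**Cuts and Tallies.** Let $W$ be a ranked dataset of size $n$. A *cut system of order $D$* chooses integers $0\le k_{i,1}\le\dots\le k_{i,D}\le n$ for each ranking $i$. The *cell* of an example is the vector in $\{0,\dots,D\}^p$ whose $i$-th entry counts the cuts $k_{i,l}$ smaller than its rank in ranking $i$. The *tally* $\tau(W,k)$ lists how many examples of each type lie in each cell.

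We call $u$ a *tally sum of order $D$* if some rational-valued function $h$ satisfies

$$u(W)=\sum_k h(\tau(W,k))\quad\text{for all }W,\tag{2}$$

where $k$ ranges over the cut systems of order $D$.

We say that $u$ has *bounded tally certificates* if there is a constant $D$ with the following property. Every $W$ has a cut system $k$ of order $D$ such that every $W'$ of the same size with $\tau(W',k)=\tau(W,k)$ satisfies $u(W')=u(W)$. In the main example, a certificate consists of the class totals and the label counts among the $K$ nearest neighbors for $D$ values of $K$.

**Swaps.** A *swap* exchanges two examples that are adjacent in one ranking. The *swap sensitivity* of $u$ is the supremum, over $W$, of the number of swaps that change $u(W)$.

Given $d$ disjoint adjacent pairs in one ranking and $\sigma\subseteq[d]$, let $W^\sigma$ result from swapping the pairs in $\sigma$. The *swap degree* of $u$ is the supremum of those $d$ for which some *alternating sum*

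$$\sum_{\sigma\subseteq[d]}(-1)^{|\sigma|}u(W^\sigma)\tag{3}$$

is nonzero, or $0$ if there is none. For KNN, only the swap of ranks $K$ and $K+1$ matters, so both measures are at most one.

**Theorem 3.1.** *For an ordinal utility $u$, the following are equivalent.*

1. *$u$ has finite swap degree.*
2. *$u$ is a tally sum.*

*If $u$ is finite-valued, they are also equivalent to each of the following.*

3. *$u$ has bounded tally certificates.*
4. *$u$ has finite swap sensitivity.*

*A utility of swap degree $d$ is a tally sum of order $2d$.*

The proof is in Appendix B and uses no complexity assumption.

## 4 Shapley Value over ML Pipelines: The Classification

### 4.1 Forks and One-to-Many Joins

**Theorem 4.1.** *If an ordinal utility $u$ is a tally sum, its Shapley values over hierarchical pipelines can be computed in polynomial time. For $p=1$ and swap degree $d$, the algorithm uses $N^{O(d+1)}$ arithmetic operations and evaluations of $u$, where the implied constant depends only on $|Y|$.*

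The algorithm, given in Appendix C, needs only a bound on the swap degree and the ability to evaluate $u$. It recovers a suitable $h$ from polynomially many evaluations and then counts subsets by their tallies. Our main result is the converse.

**Theorem 4.2.** *Let $u$ be an ordinal utility. Consider either augmentation pipelines or join pipelines with any fixed chain schema.*

*(a) If $u$ has infinite swap degree, its Shapley values cannot be computed in polynomial time unless FPT = #W[1].*

*(b) Assume ETH. There are constants $c>0$ and $d_0$, depending only on $|Y|$, such that swap degree at least $d\ge d_0$ rules out time $O(N^{cd/\log d})$.*

The idea is to turn each swap into an equality test. Sort two families of outputs by a key, and subtract the results obtained under the two ways of breaking ties. Only the pairs with equal keys survive. Many simultaneous tests of this kind can verify a clique.

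The obstacle is that Equation 1 also averages over large subsets, on which we know nothing about $u$. We cancel their contributions exactly by padding the instance with copies of one example. Boundedness of $u$ ensures that some polynomial amount of padding leaves a nonzero signal. Appendix D gives the proof.

**Corollary 4.1. (Dichotomy)** *Assume FPT ≠ #W[1]. Over augmentation pipelines, fork pipelines, any fixed chain schema, or all hierarchical pipelines, an ordinal utility has polynomial-time Shapley values if and only if it is a tally sum. A finite-valued ordinal utility has them if and only if its swap sensitivity is finite.*

For $p=1$, under ETH, the swap degree also determines the best exponent up to a logarithmic factor, apart from the cost of evaluating $u$.

### 4.2 Joins with Several Dimension Tables

Here we can drop the restriction to rankings. A *general utility* is any polynomial-time computable function from finite multisets of examples, encoded as bit strings, to $\mathbb Q\cap[0,1]$.

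**Theorem 4.3.** *Fix a branching schema and a non-constant ordinal or general utility. Computing Shapley values is #P-hard under polynomial-time Turing reductions.*

Karlaš et al. (2024) include all star schemas in their definition of canonical pipelines, and prove their running-time bound for one dimension table. Theorem 4.3 shows that, unless FP = #P, no choice of model and bounded quality metric with a non-constant utility extends that bound to two. Boundedness is needed, since $u(W)=|W|$ is easy by linearity. The proof is in Appendix D.

## 5 Consequences for Concrete Models

In this section $p=1$. The utility of a classifier is the indicator that it is correct at the validation point.

**Tractable Models.** KNN has certificates with one cut, even when $K$ is any efficiently computable function of the class totals. The rule "the first class to collect $K$ votes wins" also needs one cut. Soft votes with arbitrary rank weights have swap degree at most one. Theorem 4.1 covers all of these.

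**Intractable Models.** Small changes to these rules cross the boundary.

**Corollary 5.1.** *Unless FPT = #W[1], none of the following binary classifiers has polynomial-time Shapley values over augmentation pipelines or over any chain schema.*

1. *Scan the neighbors until one class leads by two votes.*
2. *Take a majority vote in which rank $i$ out of $n$ has weight $n+1-i$.*
3. *Fit a depth-one decision tree to a single feature using the Gini criterion.*

**Adaptivity.** The right neighborhood size is rarely known in advance. Regard a binary classifier as a polynomial-time function of the $n$ labels listed by distance. Fix $\rho\in(0,1)$ and put $K=\lfloor n^\rho\rfloor$. The classifier *handles* $\rho$ if it outputs $y$ with probability tending to one whenever the labels are independent and each of the first $K$ equals $y$ with probability at least $\frac12+K^{-1/3}$.

KNN with this value of $K$ handles $\rho$ by Hoeffding's inequality. We call a classifier *adaptive* if it handles every $\rho$. This is a weak version of the kind of guarantee studied by Balsubramani et al. (2019).

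**Theorem 5.1.** *Some adaptive classifier has polynomial-time Shapley values over map pipelines. Unless FPT = #W[1], no adaptive classifier has them over augmentation pipelines or over any chain schema.*

Thus, for rank-based rules, insisting on exact importance for source tuples has a statistical cost that is absent when the model is studied in isolation. Both results are proved in Appendix E.

## 6 Related Work

The closest work is that of Karlaš et al. (2024), which builds on Jia et al. (2019). The counting step of our algorithm extends their boundary tuples and tally vectors. Wang et al. (2024) give algorithms for weighted KNN. Zhang et al. (2026) and Lyu & Peng (2026) give algorithms and #P-hardness results for particular KNN utilities. These papers fix the model, whereas our theorems quantify over models.

Livshits et al. (2020) identified hierarchy as the tractability condition for Shapley values of self-join-free Boolean conjunctive queries. Standke & Kimelfeld (2025) determine the tractable queries for several named aggregates. They prove hardness over non-hierarchical joins for aggregates that take a fixed nonzero value on all nonempty bags of one repeated element. For branching schemas, Theorem 4.3 needs only that the utility is bounded and non-constant. They also exhibit one aggregate, has-duplicates, that is easy on a single table and hard on some hierarchical joins. Like these authors, we extract counts from Shapley values by solving a linear system.

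Using a parameterized assumption to classify polynomial-time solvability follows Grohe (2007) and Curticapean et al. (2017). The idea of measuring how far a model is from ignoring order was suggested by the algebraic dichotomies of Tesson & Thérien (2005) and Bläser (2015). Theorem 3.1 is in the tradition of Nisan & Szegedy (1994), and its proof uses the descent basis of Garsia & Stanton (1984). Dafni et al. (2021) relate complexity measures on permutations when a query reveals one entry. Our measures differ because a cut reveals an entire prefix.

## 7 Conclusion and Outlook

Assuming FPT ≠ #W[1], an ordinal utility has efficiently computable exact Shapley values over forks and one-to-many joins precisely when it is a tally sum. Over branching joins, every non-constant bounded utility is hard.

These are worst-case results about exact values, with $Y$ and $p$ fixed. They do not exclude Monte Carlo approximation. We have not classified map pipelines, or non-ordinal utilities over hierarchical pipelines. It also remains open whether the same boundary governs the task of only ordering tuples by importance.

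## A Preliminaries

**Cited Results.** We use the following theorems.

- *Huang (2019).* A Boolean function of sensitivity $s$ has degree at most $s^2$ as a real multilinear polynomial.
- *Alon (1998).* Consider a finite family of nonempty subsets of the line, each a union of at most $b$ closed intervals. If no $k+1$ members are pairwise disjoint, then some set of at most $2b^2k$ points meets every member.
- *Valiant (1979).* Counting perfect matchings in bipartite graphs is #P-hard.
- *Marx (2010), as stated in Curticapean et al. (2024, Theorem 1.1).* Let the vertices of $G$ be colored by the vertices of $H$. A *colorful copy* of $H$ picks one vertex of each color so that every edge of $H$ is realized in $G$. Under ETH there are $\alpha>0$ and, for all large $k$, $k$-vertex graphs $H_k$ of maximum degree three whose colorful copies cannot be detected in time $O(n^{\alpha k/\log k})$.

**Bounded Polynomials.** The next lemma is standard (Ehlich & Zeller, 1964; Nisan & Szegedy, 1994).

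**Lemma A.1.** *Let $q$ be a real polynomial of degree at most $J$, and let $R\ge1$ be an integer. If $|q(i)|\le M$ for $i=0,\dots,R$ and $|q(1)-q(0)|\ge\delta>0$, then $R\le(1+2M/\delta)J^2$.*

*Proof.* Let $\mu=\max_{[0,R]}|q'|$. Then $\mu\ge\delta$, and $|q|\le M+\mu/2$ on $[0,R]$. Markov's inequality for polynomials gives $\mu\le(2J^2/R)(M+\mu/2)$. Rearranging proves the claim. ∎

**Lemma A.2.** *Let $(\gamma_j)_{j\ge0}$ be real numbers with $\gamma_1\ne0$. Suppose that $g(n)=\sum_j\binom nj\gamma_j$ is bounded on the nonnegative integers. Then there is an integer $C$ such that, for every integer $J\ge1$, some $j\in[J,CJ^2]$ has $\gamma_j\neq0$.*

*Proof.* Let $|g|\le M$ and take $C>1+2M/|\gamma_1|$. If $\gamma$ vanishes on $[J,CJ^2]$, then $g$ agrees on $0,\dots,CJ^2$ with a polynomial of degree less than $J$. Since $g(1)-g(0)=\gamma_1$, this contradicts Lemma A.1. ∎

**Moves.** Gap $k$ of a ranking lies between positions $k$ and $k+1$. A *segment* is an interval of positions in one ranking, and segments of different rankings count as disjoint. A *rearrangement* permutes the examples within a segment. A *move* is a set of rearrangements on disjoint segments. Moves are *disjoint* if all their segments are. Given $b$ disjoint moves on $W$ and $x\in\{0,1\}^b$, let $W_x$ result from applying the moves with $x_i=1$.

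**Lemma A.3.** *Let $u$ be any function of the form (2), of order $D$, and consider $b$ disjoint moves on $W$.*

*(a) The function $x\mapsto u(W_x)$ has degree at most $pD$.*

*(b) Suppose $u$ takes values in $[0,1]$, and allow $W$ and the moves to be random. If each move, applied alone, changes the expectation of $u$ by at least $\delta>0$ in absolute value, then $b\le2(1+2/\delta)(pD)^2$.*

*Proof.* Fix a cut system. A rearrangement can change a cell only if some cut lies at an interior gap of its segment. Each cut is interior to at most one segment. So each term of Equation 2 depends on at most $pD$ coordinates of $x$, which proves (a).

For (b), keep $R\ge b/2$ moves whose effects have the same sign. The expectation of $u(W_x)$ has degree at most $pD$ on $\{0,1\}^R$. Its average over vectors of Hamming weight $i$ is a polynomial $q(i)$ of degree at most $pD$, because a monomial of degree $l$ averages to $\binom il/\binom Rl$. Apply Lemma A.1 with $M=1$. ∎

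## B Proof of Theorem 3.1

**(2) implies (1).** By Lemma A.3(a), an alternating sum over more than $pD$ pairs vanishes.

**(1) implies (2).** Let the swap degree be $d$ and put $D=2d$. Fix a ground set $[n]$ with types, and write a ranking as a sequence $\pi=(\pi(1),\dots,\pi(n))$. For a set $J$ of gaps, let $\mathfrak S_J$ be the group of permutations of positions generated by the swaps at $J$. Let $\mathcal V$ be the space of rational-valued functions $\psi$ on rankings such that

$$\sum_{w\in\mathfrak S_J}\operatorname{sgn}(w)\,\psi(\pi w)=0\quad\text{for all }\pi\text{ and all }J\text{ with }|J|>D.\tag{4}$$

As a function of any one ranking, $u$ lies in $\mathcal V$. Indeed, $J$ contains $d+1$ gaps of the same parity, and the swaps at these gaps are disjoint. The sum in Equation 4 splits over the cosets of the subgroup they generate. Up to sign, each coset contributes an alternating sum over $d+1$ pairs, which is zero.

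A *flag* is a chain $A_1\subseteq\dots\subseteq A_D\subseteq[n]$. Its indicator equals one on the rankings that have every $A_l$ as a prefix. This indicator lies in $\mathcal V$. Some gap of $J$ differs from all the sizes $|A_l|$, and the swap at that gap pairs off the terms of Equation 4.

We claim that flag indicators span $\mathcal V$. Let $\Pi$ be the set of rankings with at most $D$ descents. Suppose $\pi\notin\Pi$ has descent set $J$. Then $\pi$ is decreasing on each block of positions permuted by $\mathfrak S_J$. So Equation 4 expresses $\psi(\pi)$ through rankings with fewer inversions. By induction, $\psi$ is determined by its values on $\Pi$, and $\dim\mathcal V\le|\Pi|$.

For $\pi\in\Pi$, take the flag of prefixes that end at its descents, padded with empty sets. Among the rankings with this flag, $\pi$ is the unique one with the fewest inversions. These $|\Pi|$ indicators therefore form a unitriangular matrix on $\Pi$. They are linearly independent, which proves the claim.

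Since $u$ lies in $\mathcal V$ in each argument, it lies in $\mathcal V^{\otimes p}$. Hence

$$u(W)=\sum_k\eta(\mathcal A(W,k))$$

for some coefficients $\eta$, where $\mathcal A(W,k)$ is the $p$-tuple of flags cut out by $k$. Average $\eta$ over the type-preserving permutations of $[n]$. The identity still holds, because $u$ is invariant under them.

A tuple of flags amounts to an assignment of cells to examples. Two assignments lie in the same orbit exactly when their tallies agree, so the averaged coefficient is a function $h$ of the tally. Ground sets with different type counts have different tallies. These functions therefore combine into a single $h$.

**(3) implies (4).** A swap at a gap that is not a cut of the certificate preserves the tally. The sensitivity is thus at most $pD$.

**(4) implies (1).** Let the sensitivity be $s$, and suppose Equation 3 is nonzero for $d$ pairs. Then the same sum is nonzero for the indicator of some value of $u$. This indicator is a Boolean function of $\sigma$ with degree $d$ and sensitivity at most $s$. Huang's theorem gives $d\le s^2$.

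**(2) implies (3) for finite-valued $u$.** We may assume that $u$ is non-constant. Let $\delta$ be the least distance between two of its values, and put $b=\lceil2(1+2/\delta)(pD)^2\rceil$. Fix $W$.

Call a rearrangement *tight* if its segment has length at least two and it changes the prefix set at every interior gap. Call a move of tight rearrangements *critical* if it changes $u(W)$ but none of its proper submoves does.

After a critical move, undoing any one of its rearrangements changes $u$. By Lemma A.3(b), a critical move thus has at most $b$ segments. By the same lemma, no $b+1$ critical moves are disjoint.

Place the positions of the $p$ rankings at integers in separate parts of the line. Alon's theorem gives at most $2b^3$ points that meet the segments of every critical move. After rounding down, these points are positions. Put a cut on each side of each of them, and pad with cuts at zero to obtain a cut system of order $4b^3$.

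Suppose $W'$ has the same tally as $W$ at these cuts. Identify their examples so that types and cells agree. Their prefix sets then agree at every cut. Split each ranking at all gaps where the prefix sets agree. The pieces of length at least two form a move of tight rearrangements from $W$ to $W'$.

If $u(W')\ne u(W)$, this move contains a critical submove. One of its segments contains a chosen position, and so has a cut at an interior gap. This contradicts tightness. Hence $u(W')=u(W)$. ∎

## C Proof of Theorem 4.1

Let $u$ be a tally sum of order $D$.

**Recovering the Coefficients.** Put $E=2pD$ and fix a linear order on the alphabet $\Sigma=Y\times\{0,\dots,E\}^{p-1}$. A word $\omega\in\Sigma^n$ defines a ranked dataset $W(\omega)$. Each letter is an example with a type and with one *tag* for each ranking $i\ge2$. Ranking 1 sorts by position. Ranking $i\ge2$ sorts by the corresponding tag and then by position.

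A *test dataset* is one of the form $W(\omega)$ where $\omega$ has at most $E$ descents. Such a word is specified by the letter counts of $E+1$ nondecreasing runs. So there are at most $(n+1)^{|\Sigma|(E+1)}$ test datasets of size $n$.

**Lemma C.1.** *A tally sum $\psi$ of order $D$ that vanishes on all test datasets of size $n$ vanishes on all datasets of size $n$.*

*Proof.* We first show that $\psi(W(\omega))=0$ for every word, by induction on its inversions. If $\omega$ has more than $E$ descents, choose $pD+1$ disjoint ones. Exchanging the two letters at a descent swaps their examples in ranking 1 and in each ranking where their tags agree. It leaves the other rankings unchanged. These exchanges are disjoint moves, so their alternating sum vanishes by Lemma A.3(a). Every other word in that sum has fewer inversions than $\omega$.

For an arbitrary $W$, induct on the total number of inversions of rankings $2,\dots,p$ relative to ranking 1. If one of them has more than $E$ descents, apply the same argument to $pD+1$ disjoint descents in it. Otherwise each has at most $E+1$ increasing runs. Using the run indices as tags shows that $W$ is isomorphic to some $W(\omega)$. ∎

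For each $n\le|O|$, solve the linear equations (2) on the test datasets for the unknown values of $h$. The system has polynomial size and is consistent. By Lemma C.1, any solution represents $u$ on all datasets of size $n$.

**Counting Subsets.** To evaluate Equation 1, it suffices to sum $u(f(S))$ over sets $S$ of each size, with one given source forced in or out.

Describe a cut of $f(S)$ by the last output before it, using a symbol $\bot$ for a cut at zero. Enumerate all lists of $D$ such boundaries per ranking, in nondecreasing order. There are at most $(N+1)^{pD}$ choices. A choice describes a cut system of $f(S)$ exactly when $S$ contains the provenance of its boundary outputs, so we force those sources in. The cell of every output is now independent of $S$. It remains to count the admissible sets $S$ by size and tally.

Discard sources without outputs, which have value zero and do not affect the other values. Arrange the rest in a forest by inclusion of the sets $O_a$, with larger sets above smaller ones and equal sets placed in a chain. Each $P(o)$ is a path starting at a root. Attach $o$ to the last node of that path, and let $\tau_a$ be the tally of the outputs attached to $a$.

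Give each source the weights $w_0(a)=1$ and $w_1(a)=t$. Set $w_0(a)=0$ if $a$ is forced in, and $w_1(a)=0$ if it is forced out. Using one variable in $x$ for each pair of a cell and a type, compute

$$G_a=w_0(a)\prod_{b\text{ below }a}\big(w_0(b)+w_1(b)\big)\;+\;w_1(a)\,x^{\tau_a}\prod_{b\text{ child of }a}G_b .$$

The first term covers the case that $a$ is absent, when no output in its subtree appears. The second covers the case that $a$ is present. In the product of $G_a$ over all roots, the coefficient of $t^sx^\tau$ counts the admissible sets of size $s$ with tally $\tau$. Multiply it by $h(\tau)$, and sum over tallies and boundaries.

All polynomials have $1+|Y|(D+1)^p$ variables and degree at most $N$ in each, so the running time is polynomial. For $p=1$ and $D=2d$, every step uses $N^{O(|Y|(d+1))}$ operations. ∎

## D Proofs of the Lower Bounds

### D.1 Separating Subsets by Their Number of Sources

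**Dividends.** Define the Harsanyi dividends $c(W)=\sum_{V\subseteq W}(-1)^{|W\setminus V|}u(V)$, so that $u(W)=\sum_{F\subseteq W}c(F)$. Write $P(F)=\bigcup_{o\in F}P(o)$. Then

$$u(f(S))=\sum_{F\subseteq O}c(F)\,\mathbb 1\{P(F)\subseteq S\}.$$

In the game $\mathbb 1\{P(F)\subseteq S\}$, each member of $P(F)$ has value $1/|P(F)|$ and every other source has value zero. By linearity,

$$\varphi(a)=\sum_{F\subseteq O:\ a\in P(F)}\frac{c(F)}{|P(F)|}.\tag{5}$$

**Owners.** In our instances, each output has $\kappa$ private sources and either one or two *owners*, which may be shared.

- For augmentation pipelines, $\kappa=0$ and there is one owner.
- For a chain of $T$ tables, $\kappa=T-1$ and the owner lies in the leaf table.
- For a branching schema with $T$ tables, $\kappa=T-2\ge1$ and the two owners lie in two fixed leaf tables.

Deleting an output together with its private sources keeps an instance in its class.

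**Clones.** Let $W+z$ be a dataset with a distinguished example $z$. We write $W+z^j$ for the result of replacing $z$ by $j$ *clones*. For ordinal utilities, these have the type of $z$ and occupy its place in every ranking, always in the same internal order. For general utilities they are identical copies. Keeping any $i$ of the clones gives $W+z^i$, up to isomorphism.

**Lemma D.1.** *Let $(A,O,P)$ be an instance of one of the three kinds above, let $O+z$ extend $O$, and let $j\ge2|A|+1$. The numbers*

$$M_w=\sum_{F\subseteq O:\ |P(F)|=w}c(F+z^j),\qquad 0\le w\le|A|,$$

*can be computed in polynomial time from $O(j^3)$ Shapley values of instances of the same kind and of size $O(N+j)$.*

*Proof.* Fix $l\in\{0,\dots,|A|\}$. Add the $j$ clones as outputs with new sources. Let $l$ disjoint pairs of clones each share one owner, with no other sharing. The total number $s_l$ of new sources is positive and different for each $l$. Some clone $z^*$ is unpaired. Let $a^*$ be an owner of it.

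For a set $Z$ of the other clones, let $\varphi_Z$ be the value of $a^*$ in the instance with outputs $O\cup Z\cup\{z^*\}$. Equation 5 and inclusion–exclusion give

$$\sum_Z(-1)^{j-1-|Z|}\varphi_Z=\sum_{F\subseteq O}\frac{c(F+z^j)}{|P(F)|+s_l}=\sum_{w=0}^{|A|}\frac{M_w}{w+s_l}.$$

The value $\varphi_Z$ depends only on $|Z|$ and on the number of complete pairs in $Z$. The left side therefore needs only $O(j^2)$ Shapley values, whose multiplicities are computed from binomial coefficients. The Cauchy matrix $\big(1/(w+s_l)\big)_{l,w}$ is invertible, so we can solve for all $M_w$. ∎

### D.2 Proof of Theorem 4.2

Let $H$ be a graph of maximum degree at most three. We may assume that it has no isolated vertices. Put $m=2|E(H)|$, and suppose the swap degree is at least $|Y|^2(m+1)$. We show how to count colorful copies of $H$ using Shapley values.

**A Fixed Witness.** Take a nonzero alternating sum over at least $|Y|^2(m+1)$ pairs in some ranking $r$. Among them, $m+1$ pairs have the same ordered pair of types. The sum is a signed combination of alternating sums over these $m+1$ pairs, with the other pairs held fixed. One of those sums is nonzero.

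Expand $u$ into dividends in that sum. A subset that misses a member of some pair is unaffected by the corresponding swap, and its contribution cancels. So some dataset containing all $m+1$ pairs has a nonzero alternating sum of $c$.

Fix the last pair in a position for which the sum over the other $m$ pairs is nonzero. Let $z$ be one member of the last pair, and write this dataset as $B+z$. Call the other pairs $(\alpha_i,\beta_i)$, with $\alpha_i$ first in ranking $r$. All $\alpha_i$ have the same type, and so do all $\beta_i$. Define

$$\gamma_j=\sum_{\sigma\subseteq[m]}(-1)^{|\sigma|}c(B^\sigma+z^j).$$

Then $\gamma_1\ne0$. By binomial inversion,

$$\sum_j\binom nj\gamma_j=\sum_{\sigma\subseteq[m]}\sum_{V\subseteq B}(-1)^{|\sigma|+|B\setminus V|}u(V^\sigma+z^n),$$

which has absolute value at most $2^{m+|B|}$. Lemma A.2 therefore applies, with a constant $C$ that depends only on the witness.

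**The Instances.** Let $G$ be a graph colored by $V(H)$. For a vertex $v$ of $H$, let $G_v$ be its color class, linearly ordered. For an edge $e$ of $H$, let $G_e$ be the set of edges between the two corresponding classes. If any of these sets is empty, the answer is zero.

Identify $[m]$ with the incidences $(v,e)$ of $H$. Replace each example of $B$ by a *group* of outputs of its type, as follows.

- For $i=(v,e)$, the group of $\alpha_i$ has one output for each $x\in G_v$. Its owner is $x$ and its *key* is $x$.
- The group of $\beta_i$ has one output for each $y\in G_e$. Its owner is $y$ and its key is the endpoint of $y$ in $G_v$.
- Every other example of $B$ becomes a single output with an owner of its own.

In each ranking, a group takes the place of its example, in a fixed internal order. The one exception is that, in ranking $r$, the groups of $\alpha_i$ and $\beta_i$ are merged and sorted by key.

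For $\sigma\subseteq[m]$, the instance $O_\sigma$ breaks ties in block $i$ by putting the $\alpha_i$-output first if $i\notin\sigma$, and last if $i\in\sigma$. Tied $\beta_i$-outputs keep a fixed order. The example $z$ keeps its place, which defines $O_\sigma+z$. Every owner has at most three outputs, all of one type.

**Isolating One Choice per Vertex and Edge.** Let $J=2|A|+1$, and find $j\in[J,CJ^2]$ with $\gamma_j\ne0$.

A set $F$ that meets every group has at least $|B|$ outputs and at least

$$w'=|V(H)|+|E(H)|+|B|-2m$$

owners. Hence $|P(F)|\ge w^*:=\kappa|B|+w'$. Equality forces exactly one owner from each $G_v$ and each $G_e$. Each owner has just one output in each of its groups, so $F$ then consists of all outputs of its owners. Conversely, every such choice of owners, together with the single outputs, attains equality. Call these sets *selections*. A selection has exactly one output in each group.

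Apply Lemma D.1 to the $2^{|B|}$ instances obtained from $O_\sigma$ by deleting groups. Inclusion–exclusion restricts $M_{w^*}$ to the sets that meet every group. We obtain

$$X_\sigma=\sum_{\text{selections }F\subseteq O_\sigma}c(F+z^j).$$

**Testing Equalities.** For a selection $F$, the dataset $F+z^j$ is isomorphic to $B^{\sigma'}+z^j$ for some $\sigma'$. If the two keys at $i$ differ, their order determines whether $i\in\sigma'$. If they agree, then $i\in\sigma'$ exactly when $i\in\sigma$.

In $\sum_\sigma(-1)^{|\sigma|}X_\sigma$, a selection with any unequal pair of keys therefore cancels. A selection whose keys agree at every incidence contributes $\gamma_j$. These are exactly the selections in which every chosen edge joins the chosen vertices. Thus

$$\sum_{\sigma\subseteq[m]}(-1)^{|\sigma|}X_\sigma=\gamma_j\cdot\#\{\text{colorful copies of }H\text{ in }G\},$$

and we divide by $\gamma_j$.

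**Running Time.** If $G$ has $n$ vertices, then $|A|=O_H(n^2)$ and $j=O_H(n^4)$. Each $\gamma_j$ needs $O_H(j)$ evaluations of $u$. These can also be obtained from Shapley values, since the values of an instance with outputs $W$ sum to $u(W)-u(\emptyset)$. An $O(N^a)$ Shapley algorithm therefore counts colorful copies in time $O_H(n^{c_0(a+1)})$, where $c_0$ is an absolute constant.

For (a), obtain $H$ from the $k$-clique by replacing each vertex with a path on $k-1$ vertices, one for each incident edge. Given a graph $G_0$, let every color class be a copy of $V(G_0)$. Join equal vertices along path edges, and adjacent vertices along clique edges. Colorful copies of $H$ are then the ordered $k$-cliques of $G_0$. Since the swap degree is infinite, exhaustive search finds a witness in time depending only on $k$. A polynomial-time Shapley algorithm would thus count $k$-cliques in time $g(k)n^{O(1)}$ with $g$ computable.

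For (b), apply the reduction to Marx's graph $H_k$ with $k=\lfloor(d/|Y|^2-1)/3\rfloor$. Here $m\le3k$, so a witness exists. ETH then gives $c_0(a+1)>\alpha k/\log k$. ∎

### D.3 Proof of Theorem 4.3

Since $u$ is non-constant, some nonempty dataset $B+z$ has a nonzero dividend. Put $\gamma_j=c(B+z^j)$. Then $\gamma_1\ne0$, and

$$\sum_j\binom nj\gamma_j=\sum_{V\subseteq B}(-1)^{|B\setminus V|}u(V+z^n)$$

is bounded. Let $C$ be the constant from Lemma A.2.

Let $G$ be a bipartite graph with $m\ge1$ edges and an even number $n$ of vertices. For a set $E'$ of edges, let $\nu(E')$ be the number of vertices it touches. Define

$$Q_G(y,t)=\sum_{E'\subseteq E(G)}y^{|E'|}t^{\nu(E')}.$$

The coefficient of $y^{n/2}t^n$ counts perfect matchings, so it suffices to recover $Q_G$.

**The Instances.** For $r=0,\dots,m$, take the outputs $B+z^{rm}$. The examples of $B$ share no sources. Each edge of $G$ receives $r$ clones, whose two owners are its endpoints. Let $J$ be one more than twice the largest number of sources in these instances, and put $J'=C(J+m^2)^2+m^2$.

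For each $j\in[J,J']$, apply Lemma D.1 with a further clone as the extra example. Inclusion–exclusion over the fixed set $B$ restricts the sums to sets containing $B$. The sources of $B$ add a known constant to $|P(F)|$, which we subtract. We obtain all coefficients of

$$\sum_{F\subseteq z^{rm}}\gamma_{|F|+j}\,t^{|P(F)|}=\mathcal L\Big[\lambda^j\,Q_G\big((1+\lambda t^\kappa)^r-1,\ t\big)\Big].\tag{6}$$

Here $\mathcal L$ is the linear map $\lambda^i\mapsto\gamma_i$, applied to the coefficient of each power of $t$. The identity follows by grouping the sets $F$ according to the edges whose clones they meet.

These equations form a linear system of polynomial size in the coefficients of $Q_G$. Its entries are computable in polynomial time. It remains to show that it has a unique solution among polynomials of degree at most $m$ in $y$ and at most $n$ in $t$.

**Uniqueness.** Suppose a nonzero such polynomial $Q$ makes the right side of Equation 6 vanish for all the chosen $r$ and $j$. List the coefficients of the powers of $t$ in $Q((1+\lambda t^\kappa)^r-1,t)$, over all $r$, as $R_1,R_2,\ldots\in\mathbb Q[\lambda]$. They have degree at most $m^2$, and $\mathcal L[\lambda^jR_i]=0$ for all $i$ and all $j\in[J,J']$.

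The $R_i$ have no common complex root $\lambda_0\neq0$. Otherwise $Q$, as a polynomial in $y$ over $\mathbb C(t)$, would have the $m+1$ roots $(1+\lambda_0t^\kappa)^r-1$. These are distinct because $\kappa\ge1$.

The greatest common divisor of the $R_i$ is therefore $\lambda^e$ for some $e\le m^2$. Write $\lambda^e=\sum_iU_iR_i$. We may take $\deg U_i\le m^2$ for all $i$. To see this, number the polynomials so that $R_1$ has the largest degree, reduce every other $U_i$ modulo $R_1$, and absorb the quotients into $U_1$.

It follows that $\gamma_{j+e}=\sum_i\mathcal L[\lambda^jU_iR_i]=0$ for $J\le j\le J'-m^2$. So $\gamma$ vanishes on $[J+m^2,\ C(J+m^2)^2]$, contradicting Lemma A.2. ∎

## E Proofs for Section 5

### E.1 Proof of Corollary 5.1

By Theorems 3.1 and 4.2, it suffices to show that none of the three utilities is a tally sum. We write labels as $+$ and $-$. In the first two rules, an undecided vote predicts $-$.

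**Lead by Two.** The word $+\,(-+)^m\,{-}{-}{-}$ is classified as $-$. Swapping any of its $m$ displayed pairs produces a lead of two for $+$. The sensitivity is unbounded.

**Linear Rank Weights.** The word $({-}{+}{+}{-})^m$ has weighted sum zero. Swapping the first two letters of any block makes the sum positive. The sensitivity is again unbounded.

**Decision Stumps.** A type records the label and the side of the validation point. To define the utility on all ranked datasets, first sort stably by side. This commutes with taking subsets, so every instance is realized by points on a line.

Let $S_k$ be the sum of the first $k$ labels. When $S_n=0$, the Gini criterion splits after a position $k$ that maximizes

$$S_k^2\Big(\frac1k+\frac1{n-k}\Big).$$

Consider the word $(+-)^{mL}\mid{+}{+}{+}{-}{-}{-}$, where the bar marks the validation point. Splits up to the bar score at most $2$, while the split three places after it scores at least $3$. The validation point falls in the left leaf, which has positive sum and predicts $+$.

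Now divide the part before the bar into $m$ blocks of length $2L$, and rearrange any one of them into $+^L-^L$. The split at its middle scores at least $4L^2/(2mL+6)$. Splits at or after the bar score at most $18$. For large $L$, the best split is therefore before the bar and has $S_k>0$. The validation point falls in the right leaf, which predicts $-$.

We have found $m$ disjoint moves that each change the utility by one. Since $m$ is arbitrary, Lemma A.3(b) rules out a tally sum. ∎

### E.2 Proof of Theorem 5.1

**Map Pipelines.** We use a variant of the rule of Balsubramani et al. (2019). Output the sign of $S_k$ at the first $k$ with $S_k^2\ge k\lceil\log_2n\rceil^2$, and output $-$ if there is no such $k$.

Suppose the first $K=\lfloor n^\rho\rfloor$ labels favor $y$ as in the definition. By Hoeffding's inequality, the probability of stopping with the wrong sign at some $k\le K$ is at most $n\exp(-(\log_2n)^2/2)$, which tends to zero. With probability tending to one, $yS_K\ge K^{2/3}>\sqrt K\lceil\log_2n\rceil$. The rule is thus adaptive.

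To compute its Shapley values over a map, fix the size $n$ of the subset and scan the outputs in rank order. Count partial subsets by their size, their signed sum, and the decision made so far, with one source forced in or out. This takes polynomial time.

**Forks and Chains.** Suppose the utility of an adaptive classifier is a tally sum of order $D$. Fix $m>14D^2$. Put $K_0=0$ and $K_i=\lfloor n^{\rho_i}\rfloor$, where $\rho_i=2^{i-m-1}$ for $1\le i\le m$. Let $W$ be a uniformly random word of length $n$. Along a subsequence of $n$, some fixed label $y$ is output on $W$ with probability at most $1/2$.

For large $n$, define a random move $i$ on the segment $(2K_{i-1},2K_i]$. Put $\theta=K_i^{-1/3}$, and match the positions in the first half of the segment with those in the second half. Independently for each matched pair with different labels, put $y$ in the first half with probability $\frac12+2\theta$. The $m$ moves are disjoint.

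Compare the word after move $i$ with the product distribution that gives $y$ the following probabilities:

- $\frac12+\theta$ at the positions up to $K_{i-1}+K_i$;
- $\frac12-\theta$ on the rest of the segment;
- $\frac12$ at all later positions.

On a matched pair, the four outcomes have probabilities $\frac14,\ \frac14+\theta,\ \frac14-\theta,\ \frac14$ after the move. Their probabilities under the product distribution differ from these by $\theta^2$ each. So each pair contributes $O(\theta^4)$ to the Kullback–Leibler divergence. Each of the first $2K_{i-1}$ positions contributes $O(\theta^2)$. Since $K_{i-1}=O(\sqrt{K_i})$, the total divergence is

$$O\big(K_i\theta^4+K_{i-1}\theta^2\big)=O\big(K_i^{-1/3}+K_i^{-1/6}\big)=o(1).$$

The classifier handles $\rho_i$, so it outputs $y$ with probability $1-o(1)$ under the product distribution. By Pinsker's inequality, the same holds after move $i$.

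For large $n$, each of the $m$ moves therefore changes the expected utility by at least $1/3$. Lemma A.3(b) gives $m\le14D^2$, a contradiction. The utility is not a tally sum, and Theorems 3.1 and 4.2 complete the proof. ∎
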